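# A Tree-Code Proof of the Zero Estimation Cost Theorem for the Witsenhausen Counterexample with Causal Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the zero estimation cost (ZEC) theorem of Zhao, Oechtering and Le Treust for the Gaussian vector-valued Witsenhausen counterexample with causal encoder and noncausal decoder. The theorem says that zero estimation cost is achievable at every power $P\ge P^*$, where $P^*$ is an explicit threshold. The existing proof invokes a general coordination coding theorem. In ours, the encoder adds to Witsenhausen's two-point strategy a Gaussian number indexed by the past signs of the source, and the decoder samples the signs from their posterior. One application of Jensen's inequality controls the error. For $P>P^*$, the expected estimation cost is $O(1/n)$ at horizon $n$. In the second part, we apply the same lemma to quantized blocks of signs and obtain the non-zero estimation cost (Non-ZEC) theorem for all its admissible parameters.

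## I. Introduction

Witsenhausen's counterexample [1] shows that affine control can be suboptimal in a linear quadratic Gaussian problem when the controllers hold different information. Its vector-valued version [2] makes coding possible. One controller spends power to shape the state, and the other estimates that state from a noisy observation.

For a causal encoder and a noncausal decoder, Zhao, Oechtering and Le Treust [3] found a scheme with zero estimation cost at every power above a threshold $P^*$. At low noise, this threshold lies well below the power needed to cancel the source. They also computed the cost of a more general Non-ZEC scheme. These are Theorems 6 and 7 of [3].

Both results come from substituting particular auxiliary random variables into the coordination coding theorem of [4], which carries the difficulty. The extended paper [5] takes the same route. Its coding proof builds on the block-Markov scheme of [6], with joint typicality encoding and decoding across two consecutive blocks. It also needs a cost analysis refining that of [7], where typicality is adapted to the Gaussian setting.

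We prove both results without any coding theorem. The ZEC encoder is

$$U_{1,t}=w(S_1,\dots,S_{t-1})+aS_t-X_{0,t},\qquad S_t=\operatorname{sign}(X_{0,t}),$$

where $w$ is a table of independent Gaussian numbers. The encoder is causal by construction, and a wrong guess of one sign makes the decoder read independent entries of the table from then on. The ZEC proof therefore needs no blocks, rates, typical sets, covering or packing lemmas, or special treatment of a first or last block. The Non-ZEC proof adds one elementary quantizer. As in [3], optimality refers to the stated family of schemes. We do not reprove the general characterization in [4].

The tools are classical. Joint source-channel tree coding goes back to Koshelev [8] and Hellman [9]. Grouping wrong paths by their first error and applying Gallager's fractional-moment bound [10] is the standard analysis of random tree codes. See [11] and, closest to our Lemma 2, the streaming result [12, Theorem 2]. Posterior sampling is the stochastic likelihood decoder of [13], [14]. The ZEC information constraint has the same form as the condition for conveying a channel state in [15]. Our contribution is to show that these tools replace the coordination argument, including its treatment of the unbounded costs.

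Section II sets up the problem. Section III proves the ZEC theorem. Section IV states the Non-ZEC theorem, whose proof is in the Appendix, and Section V concludes.

## II. System Model

Fix $Q,N>0$. The source symbols $X_{0,t}\sim\mathcal N(0,Q)$ and the noise symbols $Z_t\sim\mathcal N(0,N)$ are all independent. The state and the observation are

$$X_{1,t}=X_{0,t}+U_{1,t},\qquad Y_t=X_{1,t}+Z_t .$$

We write $x^t=(x_1,\dots,x_t)$. Logarithms are in base 2, $h$ is differential entropy, and $H_2$ is the binary entropy function.

**Definition 1.** A *control design* of length $n$ produces each $U_{1,t}$ from $X_0^t$, and produces $U_2^n$ from $Y^n$. These maps may be stochastic. The costs of the design are

$$c_P=\frac1n\sum_{t=1}^nU_{1,t}^2,\qquad c_S=\frac1n\sum_{t=1}^n(X_{1,t}-U_{2,t})^2 .$$

**Definition 2.** A pair $(P,D)$ is *achievable* if, for every $\varepsilon>0$ and all sufficiently large $n$, some control design satisfies

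$$\mathbb E\big[\,|P-c_P|+|D-c_S|\,\big]\le\varepsilon. \tag{1}$$

By the triangle inequality, the set of achievable pairs is closed. Also, if (1) holds on average over a random table shared by the two controllers, then it holds for some fixed table.

Witsenhausen's two-point strategy $U_1=a\operatorname{sign}(X_0)-X_0$, with $a\ge0$, has power

$$P_2(a)=Q+a^2-2a\sqrt{2Q/\pi}.$$

Its minimum is $P_2^{\min}=Q(1-2/\pi)$, attained at $a=\sqrt{2Q/\pi}$.

Let $\varphi_\pm$ be the densities of $\mathcal N(\pm a,N)$. For $a,V\ge0$ and $\gamma\in[0,\frac12]$, let $f$ be the density of $\frac12\mathcal N(a,V+N)+\frac12\mathcal N(-a,V+N)$, and put

$$g=(1-\gamma)\varphi_++\gamma\varphi_-,\qquad \Delta(a,V,\gamma)=h(f)-h(g)-1+H_2(\gamma).$$

The admissible sets of [3] are

$$\mathcal A^\gamma(P)=\{a\ge0:\ V=P-P_2(a)\ge0\ \text{ and }\ \Delta(a,V,\gamma)\ge0\}.$$

**Lemma 1.** *The function $\Delta$ is continuous, and it is strictly increasing in $V$.*

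*Proof.* On a compact set of parameters, $f$ and $g$ lie between $ce^{-Cy^2}$ and $Ce^{-cy^2}$ for some $c,C>0$. Dominated convergence gives continuity. Increasing $V$ adds an independent Gaussian $G$ to a variable $Y$ with density $f$, and $h(Y+G)-h(Y)=I(G;Y+G)>0$. ∎

## III. The Zero Estimation Cost Scheme

The single-letter scheme of [3] takes $W\sim\mathcal N(0,V)$, independent of $(X_0,Z)$, and sets

$$S=\operatorname{sign}(X_0),\qquad U_1=W+aS-X_0,\qquad X_1=W+aS,\qquad Y=X_1+Z. \tag{2}$$

Its power is $V+P_2(a)$, and $Y$ has density $f$. Its information constraint is

$$\Delta(a,V,0)=h(Y)-\tfrac12\log(2\pi eN)-1\ge0 .$$

The auxiliary variables $W$ and $aS$ determine $X_1$, so the minimum mean square error (MMSE) given these variables is zero. What must be proved is that a decoder seeing only $Y^n$ can do as well.

The next lemma does this. We use it here with $\ell=1$, $T=S$ and $R=aS+Z$. The vector form will serve in Section IV.

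**Lemma 2.** *Let $T$ take values in a finite set $\mathcal T$, let $R\in\mathbb R^\ell$, and let $(T,R)$ have joint density $p(\tau,r)$. Let $W\in\mathbb R^\ell$ be independent of $(T,R)$, and put $Y=W+R$. Suppose that the following entropies are finite and satisfy*

$$H(T)+h(R\mid T)<h(Y). \tag{3}$$

*Take i.i.d. copies $(T_t,R_t)_{t\le n}$ of $(T,R)$. Independently, label the words $v$ over $\mathcal T$ of length less than $n$ with i.i.d. copies $w(v)$ of $W$. Put*

$$W_t=w(T^{t-1}),\qquad Y_t=W_t+R_t,$$

*and draw $\hat T^n$, with fresh randomness, from the conditional law of $T^n$ given $(w,Y^n)$. Then there are $C<\infty$ and $\beta\in(0,1)$, independent of $n$, such that*

$$\mathbb P(\hat T^t\ne T^t)\le C\beta^{\,n-t},\qquad 1\le t\le n .$$

*Proof.* The path $T^n$ reads the labels of $n$ distinct words. Hence the triples $(W_t,T_t,R_t)$ are i.i.d. copies of $(W,T,R)$. Conditionally on $\mathcal G=\sigma(W^n,T^n,R^n)$, the labels off this path are still i.i.d. copies of $W$.

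By Bayes' rule, the posterior probability of $\tau\in\mathcal T^n$ is proportional to

$$\Lambda(\tau)=\prod_{j=1}^n p\big(\tau_j,\,Y_j-w(\tau^{j-1})\big).$$

Let $\mathcal D_k$ be the set of $\tau$ that first differ from $T^n$ at position $k$, and put $\rho_k=\sum_{\tau\in\mathcal D_k}\Lambda(\tau)/\Lambda(T^n)$. For any $\lambda\in(0,1]$,

$$\mathbb P(\hat T^n\in\mathcal D_k)\le\mathbb E\min(1,\rho_k)\le\mathbb E\rho_k^\lambda. \tag{4}$$

Consider $\Lambda(\tau)/\Lambda(T^n)$ for $\tau\in\mathcal D_k$. The factors with $j<k$ cancel. The $k$th factor of $\Lambda(\tau)$ uses the true label $W_k$, and the later factors use distinct labels off the path. Averaging such a later factor over its label and summing over $\tau_j$ gives $f_Y(Y_j)$, where $f_Y(y)=\sum_{u\in\mathcal T}\mathbb E\,p(u,y-W)$ is the density of $Y$. Therefore

$$\mathbb E[\rho_k\mid\mathcal G]=\eta_k\prod_{j>k}\xi_j,\qquad \eta_k=\sum_{u\ne T_k}\frac{p(u,R_k)}{p(T_k,R_k)},\qquad \xi_j=\frac{f_Y(Y_j)}{p(T_j,R_j)} .$$

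These factors are independent. Integrating against $p$ cancels the denominators, so $\mathbb E\eta_k\le|\mathcal T|$ and $\mathbb E\xi_j\le|\mathcal T|$.

Condition (3) says exactly that $\mathbb E\ln\xi_1<0$. As $\lambda\downarrow0$, the quantity $(\xi_1^\lambda-1)/\lambda$ decreases to $\ln\xi_1$, starting from the integrable variable $\xi_1-1$. By monotone convergence, we can fix $\lambda\in(0,1]$ with $\beta:=\mathbb E\xi_1^\lambda<1$. Jensen's inequality now gives

$$\mathbb E\rho_k^\lambda\le\mathbb E\Big(\eta_k\prod_{j>k}\xi_j\Big)^{\lambda}\le|\mathcal T|\,\beta^{\,n-k}.$$

Insert this in (4) and sum over $k\le t$. The claim follows with $C=|\mathcal T|/(1-\beta)$. ∎

**The control design.** Suppose that $\Delta(a,V,0)>0$, and let $P=V+P_2(a)$. With $T=S$ and $R=aS+Z$, this inequality is (3). Use labels with law $\mathcal N(0,V)$, let $\hat S^n$ be the posterior sample, and set

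$$U_{1,t}=w(S^{t-1})+aS_t-X_{0,t},\qquad U_{2,t}=w(\hat S^{t-1})+a\hat S_t .$$

Given the source and the noise, the encoder reads $n$ distinct labels. So its actions, the states and the observations are i.i.d. copies of those in (2). In particular,

$$\mathbb E|P-c_P|\le\big(\operatorname{Var}(U_1^2)/n\big)^{1/2}.$$

Since $\hat S^n$ is a posterior sample, $(w,\hat S^n)$ has the same law as $(w,S^n)$. Thus $U_{2,t}$ has the same law as $X_{1,t}=w(S^{t-1})+aS_t$, and the two are equal when $\hat S^t=S^t$. The Cauchy–Schwarz inequality and Lemma 2 give

$$\mathbb E(X_{1,t}-U_{2,t})^2\le\|X_{1,t}-U_{2,t}\|_4^2\;\mathbb P(\hat S^t\ne S^t)^{1/2}\le4\|X_1\|_4^2\,\big(C\beta^{\,n-t}\big)^{1/2}.$$

Summing the geometric series, we obtain

$$\mathbb E\big[\sqrt n\,|P-c_P|+n\,c_S\big]=O(1). \tag{5}$$

For each $n$, fix a table $w$ for which the conditional expectation in (5) is at most its average. This is a control design in the sense of Definition 1, so $(P,0)$ is achievable.

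**The threshold.** The set $\{(a,V)\in[0,\infty)^2:\Delta(a,V,0)\ge0\}$ is closed by Lemma 1, and it contains $(0,3N)$. The function $V+P_2(a)$ tends to infinity at infinity, so it attains a minimum $P^*$ on this set.

Take $a\in\mathcal A^0(P^*)$. For every $P>P^*$, Lemma 1 gives $\Delta(a,P-P_2(a),0)>0$. Hence $a\in\mathcal A^0(P)$ and the design above applies. The pair $(P^*,0)$ is then achievable by closedness.

We have proved the following theorem, which is [3, Theorem 6] with a convergence rate added.

**Theorem 1.** *For all $Q,N>0$, the minimum*

$$P^*=\min\{P:\mathcal A^0(P)\ne\varnothing\}$$

*exists. For every $P\ge P^*$, the scheme (2) has admissible parameters, its estimation cost is $S_{\mathsf{ZEC}}(P)=0$, and the pair $(P,0)$ is achievable. For each $P>P^*$, there are designs with $\mathbb E|P-c_P|=O(n^{-1/2})$ and $\mathbb E\,c_S=O(1/n)$.*

## IV. The Non-Zero Estimation Cost Scheme

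The Non-ZEC scheme of [3] keeps the variables in (2) but describes the sign only approximately. Let $B\in\{\pm1\}$ be independent of $(X_0,W,Z)$, with $\mathbb P(B=-1)=\gamma$, and put $T=BS$. The auxiliary variables are now $W$ and $aT$. As in the appendix of [3], we normalize the second one to $T$.

To state the cost in the form used there, let $G_0(w)$ be the $\mathcal N(0,V)$ density, read as a unit point mass when $V=0$. With $G_1=\varphi_+(y-w)$ and $G_2=\varphi_-(y-w)$, define

$$I(w,y)=G_0\left[\frac{((1-\gamma)G_1-\gamma G_2)^2}{(1-\gamma)G_1+\gamma G_2}+\frac{(\gamma G_1-(1-\gamma)G_2)^2}{\gamma G_1+(1-\gamma)G_2}\right],$$

$$F(a,\gamma,P)=a^2-\frac{a^2}2\iint I(w,y)\,dw\,dy,\qquad V=P-P_2(a).$$

The next theorem is [3, Theorem 7], together with the achievability statement that [3] takes from the coordination theorem.

**Theorem 2.** *Let $Q,N>0$ and $P\ge P_2^{\min}$. The information constraint of the Non-ZEC scheme,*

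$$I(W,T;Y)-I(T;X_0\mid W)\ge0,$$

*is the condition $\Delta(a,V,\gamma)\ge0$. For every $\gamma\in[0,\frac12]$ and $a\in\mathcal A^\gamma(P)$, the MMSE of $X_1$ given $(W,T,Y)$ equals $F(a,\gamma,P)$, and the pair $(P,F(a,\gamma,P))$ is achievable. The optimal cost of the scheme is*

$$S_{\mathsf{Non\text{-}ZEC}}(P)=\min_{\gamma\in[0,1/2],\ a\in\mathcal A^\gamma(P)}F(a,\gamma,P),$$

*and this minimum is attained.*

The proof is in the Appendix. Multiplying by $T$ reduces the MMSE computation to the estimation of one biased sign. For achievability, we index the tree by quantized blocks of signs and apply Lemma 2 unchanged.

## V. Conclusion

Both theorems of [3] follow from one error bound for a randomly labelled tree. The tree makes the encoder causal, and its error probability is summable over time. Posterior sampling gives the estimate the same moments as the ideal estimate, so the unbounded quadratic cost needs no truncation. The argument does not address whether a different scheme can reach zero estimation cost below $P^*$.

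## Appendix

*Proof of Theorem 2.*

**The single-letter quantities.** By symmetry, $W$, $T$, $B$ and $TZ$ are independent, and $TZ\sim\mathcal N(0,N)$. The variable

$$K=T(Y-W)=aB+TZ$$

has density $g$, and $(B,K)$ is independent of $(W,T)$. Hence $h(Y\mid W,T)=h(g)$. Since $I(T;X_0\mid W)=1-H_2(\gamma)$, the left side of the information constraint equals $\Delta(a,V,\gamma)$.

Put

$$m(r)=\mathbb E[B\mid K=r]=\frac{(1-\gamma)\varphi_+(r)-\gamma\varphi_-(r)}{g(r)} .$$

As $X_1=W+aTB$, the MMSE estimator is

$$\psi(W,T,Y)=W+aT\,m\big(T(Y-W)\big),$$

and its mean square error is

$$a^2\,\mathbb E\big(B-m(K)\big)^2=a^2\Big(1-\int m^2g\Big). \tag{6}$$

We have $I(w,y)=G_0(w)\big[(m^2g)(y-w)+(m^2g)(w-y)\big]$, so $\iint I=2\int m^2g$. Thus (6) equals $F$.

In particular, $F$ does not depend on $P$. It is continuous in $(a,\gamma)$ by dominated convergence, since $m^2g\le\varphi_++\varphi_-$. The set of admissible pairs $(a,\gamma)$ is bounded, and it is closed by Lemma 1. It contains $(\sqrt{2Q/\pi},\frac12)$, because $\Delta(a,0,\frac12)=0$ and $\Delta$ increases in $V$. The minimum is therefore attained.

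It remains to prove achievability. An arbitrarily small increase of $P$ makes $\Delta$ positive and leaves $F$ unchanged. By continuity in $\gamma$ and closedness of the achievable set, we may assume that $\Delta>0$ and that $\gamma$ is rational.

**The quantizer.** Let $\gamma\ell$ be an integer. We use the usual random covering argument. A uniform word in $\{\pm1\}^\ell$ differs from a given word in exactly $\gamma\ell$ places with probability

$$\theta=2^{-\ell}\binom{\ell}{\gamma\ell}\ge\frac{2^{-\ell(1-H_2(\gamma))}}{\ell+1}.$$

The inequality holds because $\gamma\ell$ is the likeliest of the $\ell+1$ values of a binomial$(\ell,\gamma)$ variable.

Draw $\lceil\ell/\theta\rceil$ independent uniform words. The probability that some word in $\{\pm1\}^\ell$ is at distance exactly $\gamma\ell$ from none of them is at most $2^\ell e^{-\ell}<1$. So there is a map $q:\{\pm1\}^\ell\to\{\pm1\}^\ell$ that flips exactly $\gamma\ell$ signs of every word and takes at most $(\ell+1)/\theta$ values.

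Use boldface for blocks of length $\ell$. Let $\mathbf T=q(\mathbf S)$ and $\mathbf R=a\mathbf S+\mathbf Z$. Let $\mathbf Y=\mathbf W+\mathbf R$, where $\mathbf W\sim\mathcal N(0,V\mathbb I_\ell)$ is independent of the source and noise. Then

$$H(\mathbf T)\le\ell\big(1-H_2(\gamma)\big)+2\log(\ell+1),\qquad h(\mathbf Y)=\ell\,h(f).$$

Choose a coordinate $J$ uniformly and independently. Then $S_JT_J=-1$ with probability $\gamma$, and $T_JZ_J\sim\mathcal N(0,N)$ is independent of $S_JT_J$. Consequently,

$$(S_JT_J,\ T_JR_J)\ \text{ has the law of }\ (B,K). \tag{7}$$

Subadditivity of entropy, and the fact that conditioning reduces entropy, give

$$h(\mathbf R\mid\mathbf T)\le\sum_{i=1}^\ell h(T_iR_i)=\ell\,h(T_JR_J\mid J)\le\ell\,h(g).$$

It follows that

$$h(\mathbf Y)-H(\mathbf T)-h(\mathbf R\mid\mathbf T)\ge\ell\Delta-2\log(\ell+1).$$

Fix $\ell$ so that the right side is positive. Lemma 2 then applies to $(\mathbf T,\mathbf R,\mathbf W)$.

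**The control design.** Split the time into $k=\lfloor n/\ell\rfloor$ blocks, and use Lemma 2 with horizon $k$. At the fewer than $\ell$ remaining times, both controllers output zero, which contributes $O(1/n)$ to the expected costs. In block $b$, set

$$\mathbf U_{1,b}=w(\mathbf T^{b-1})+a\mathbf S_b-\mathbf X_{0,b},\qquad \mathbf U_{2,b}=\psi\big(w(\hat{\mathbf T}^{b-1}),\hat{\mathbf T}_b,\mathbf Y_b\big),$$

where $\psi$ acts coordinatewise. The label depends only on completed blocks, so the encoder is causal. Its actions within the blocks are i.i.d. with second moment $P$. Hence $\mathbb E|P-c_P|\to0$.

Compare the decoder with the ideal output $\mathbf U^\circ_b=\psi(\mathbf W_b,\mathbf T_b,\mathbf Y_b)$. Put

$$e_b=\|\mathbf X_{1,b}-\mathbf U_{2,b}\|^2,\qquad e_b^\circ=\|\mathbf X_{1,b}-\mathbf U_b^\circ\|^2=a^2\sum_{i=1}^\ell\big(S_{b,i}T_{b,i}-m(T_{b,i}R_{b,i})\big)^2 .$$

The $e_b^\circ$ are bounded and i.i.d., and their mean is $\ell F$ by (6) and (7).

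Posterior sampling gives $(w,\mathbf Y^k,\hat{\mathbf T}^k)$ the same law as $(w,\mathbf Y^k,\mathbf T^k)$. So $\mathbf U_{2,b}$ has the law of $\mathbf U_b^\circ$, which has a finite fourth moment because $|m|\le1$. Thus $\|e_b-e_b^\circ\|_2\le C'$ for a constant $C'$ independent of $b$ and $n$.

Finally, $e_b=e_b^\circ$ when $\hat{\mathbf T}^b=\mathbf T^b$. The Cauchy–Schwarz inequality and Lemma 2 give

$$\sum_{b=1}^k\mathbb E|e_b-e_b^\circ|\le C'\sum_{b=1}^k\big(C\beta^{\,k-b}\big)^{1/2}=O(1).$$

The law of large numbers for the $e_b^\circ$ now yields $\mathbb E|F-c_S|\to0$. Fixing a table $w$ that does at least as well as the average in (1) completes the proof. ∎
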